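# A SHORT PROOF OF THE JOINT WEAK CONVERGENCE RATE OF THE RECURSIVE ESTIMATORS OF THE LOCATION AND SIZE OF A MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeddour, Mokkadem and Pelletier [5] gave the joint weak convergence rate of two recursive estimators of the location and the size of the mode of a density, with and without averaging. We derive both of their theorems from one inequality for the density along the trajectory and one lemma on scalar linear recursions. No almost sure rate is needed. We also show that the published statements need a correction for slowly decreasing bandwidths, because the algorithm can escape to infinity.

*Mathematics Subject Classification:* 62G07, 62L20.
*Key words:* mode of a density, stochastic approximation, central limit theorem, averaging.

## 1. Introduction

Stochastic approximation has been used to locate maxima since Kiefer and Wolfowitz [10], and Mokkadem and Pelletier [12] showed how to estimate the maximal value of a regression function at the same time. Consider the corresponding problem for independent $\mathbb R^d$-valued observations $X_1,X_2,\dots$ with density $f$. Given a kernel $K$, a stepsize $(\gamma_n)$ and a bandwidth $(h_n)$, Tsybakov [17] estimates the mode $\theta$ of $f$ by

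$$\theta_n=\theta_{n-1}+\frac{\gamma_n}{h_n^{d+1}}\nabla K\Big(\frac{\theta_{n-1}-X_n}{h_n}\Big).\tag{1}$$

Djeddour, Mokkadem and Pelletier [5] use a second bandwidth $(\tilde h_n)$ to estimate $\mu=f(\theta)$ by

$$\mu_n=(1-\gamma_n)\mu_{n-1}+\frac{\gamma_n}{\tilde h_n^{d}}K\Big(\frac{\theta_{n-1}-X_n}{\tilde h_n}\Big).\tag{2}$$

The starting values $\theta_0,\mu_0$ are arbitrary constants. Following the averaging principle of Ruppert and Polyak (see [15], [13]), they also consider

$$\bar\theta_n=\frac{\sum_{k=1}^n h_k^{d+2}\theta_k}{\sum_{k=1}^n h_k^{d+2}},\qquad \bar\mu_n=\frac{\sum_{k=1}^n \tilde h_k^{d}\mu_k}{\sum_{k=1}^n \tilde h_k^{d}}.\tag{3}$$

Their Theorems 1 and 2 give the limit laws of $(\theta_n,\mu_n)$ and $(\bar\theta_n,\bar\mu_n)$. Their proof, the only one we know of, goes through almost sure rates. It uses a martingale law of the iterated logarithm, matrix exponentials and adapted matrix norms, and it treats the plain and the averaged algorithms by separate chains of lemmas.

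Our purpose is to give a simpler proof. It has three steps.

1. We take $\mu-f$ as Lyapounov function. A single inequality then gives both consistency and a mean square bound, which disposes of all nonlinear terms.
2. In an eigenbasis of $D^2f(\theta)$, the $d+1$ errors satisfy scalar linear recursions of the same form. One lemma gives their joint limit, whether bias or variance dominates.
3. After a negligible correction, the averages satisfy recursions of that form too, with stepsize $1/n$. The same lemma applies.

The only results we import, beyond elementary analysis and probability, are the convergence of nonnegative supermartingales and the martingale central limit theorem for uniformly small increments.

The ingredients have a history. Bounding a moment and then linearizing goes back to Chung [3] and Sacks [16]. Lemma 1 is a form of Chung's lemma, and Lemma 2 is a variant of Fabian's theorem [6]. The objective function serves as a Lyapounov function for biased gradient methods in [2] and, with the Polyak–Łojasiewicz inequality, in [1]. The supermartingale argument is that of Robbins and Siegmund [14]. The correction in step 3 is the usual summation by parts, also used in [5], arranged like the change of variables of Konda and Tsitsiklis [11].

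The closest later works are those of Fort [7] and Dereich [4], who use localized mean square bounds to study averaging. Our weight $W$ is a form of Fort's bounds $O_{w.p.1}(1)O_{L^1}(1)$. Their general theorems hold on the event of convergence and normalize all coordinates at the same rate. We do not use them.

One point must be stated at the outset: **the two theorems of [5] are not true in their full printed generality.** Their assumptions allow $\sum\gamma_nh_n^2=\infty$, and $\theta_n$ may then tend to infinity with positive probability (Proposition 2). We prove their Theorem 1 in every case in which it is true, namely when escape has probability zero. We prove the two central limit statements of their Theorem 2 with no added assumption. Its last statement is proved under the non-escape condition, which cannot be omitted.

The results are stated in Section 2. Two lemmas on linear recursions are stated in Section 3 and proved in Section 4. Section 5 contains the remaining proofs.

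## 2. Assumptions and main results

As in [5], the tuning sequences are taken in the class of Galambos and Seneta [8].

**Definition 1.** A nonrandom positive sequence $(v_n)$ belongs to $\mathcal{GS}(b)$, and has *index* $b$, if $n(1-v_{n-1}/v_n)\to b$.

**Remark 1.** Such a sequence satisfies $v_n-v_{n-1}=O(v_n/n)$ and $v_n=n^{b+o(1)}$. Hence two such sequences of the same order, written $u_n\asymp v_n$, have the same index. Indices add under products and scale under powers. A sum has the larger of the two indices, since for a sum the quantity in Definition 1 is a weighted mean, with weights proportional to the two terms.

Set $H=D^2f(\theta)$. The assumptions of [5] are the following.

**(H1)** The kernel $K$ is $C^1$, is even in each coordinate, vanishes at infinity and has integral 1. Its gradient is bounded, and $\int\|x\|^2|K(x)|dx$ and $\int\|x\|\|\nabla K(x)\|dx$ are finite.

**(H2)** The density $f$ is $C^3$, with $D^2f$ and $D^3f$ bounded. For $x\ne\theta$, $(x-\theta)^T\nabla f(x)<0$. The smallest eigenvalue $L$ of $-H$ is positive.

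**(H3)** The sequences $(\gamma_n),(h_n),(\tilde h_n)$ have indices $-\alpha,-a,-\tilde a$, where
$$\frac12<\alpha\le1,\qquad \frac{1-\alpha}4<a<\frac{2\alpha-1}{d+2},\qquad \frac{1-\alpha}4<\tilde a<\frac{2\alpha-1}{d}.$$
The limit of $n\gamma_n$ exists, possibly infinite, and exceeds $L^{-1}\min\{(1-a(d+2))/2,\ 2a\}$.

**(H4)** This limit also exceeds $\min\{(1-\tilde ad)/2,\ 2\tilde a\}$. Moreover, $\tilde a<2a$ and $a(d+2)+2\tilde a<\alpha$.

The non-escape condition is

**(S)** $\ \mathbb P(\|\theta_n\|\to\infty)=0$.

**Proposition 1.** *Under* (H1)–(H3), *almost surely either $\theta_n\to\theta$ or $\|\theta_n\|\to\infty$. Condition* (S) *holds if $\sum\gamma_nh_n^2<\infty$. In particular, it holds if $\alpha=1$ or if $(nh_n^{d+6})$ is bounded.*

Let $\xi=\lim(n\gamma_n)^{-1}$. This limit is finite, and $\xi\alpha=\xi$ because $\xi>0$ forces $\alpha=1$. With $k_i=\int x_i^2K(x)dx$, set

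$$R^{(\theta)}=\frac12\sum_{i=1}^dk_i\nabla\partial_i^2f(\theta),\qquad R^{(\mu)}=\frac12\sum_{i=1}^dk_i\,\partial_i^2f(\theta),$$

$$G=\int\nabla K\,\nabla K^T,\qquad \Sigma^{(\mu)}=\frac{\mu\int K^2}{2-\xi(1-\tilde ad)},$$

and let $\Sigma^{(\theta)}$ solve

$$\Big(H+\tfrac{\xi(1-a(d+2))}2I_d\Big)\Sigma^{(\theta)}+\Sigma^{(\theta)}\Big(H+\tfrac{\xi(1-a(d+2))}2I_d\Big)=-\mu G.\tag{4}$$

In each theorem below, Part 1 contains the first two statements of the corresponding theorem of [5], and Part 2 is the third.

**Theorem 1.** *Assume* (H1)–(H4) *and* (S).

1. *If $\gamma_n^{-1}h_n^{d+6}\to c\in[0,\infty)$ and $\gamma_n^{-1}\tilde h_n^{d+4}\to\tilde c\in[0,\infty)$, then*
$$\begin{pmatrix}\sqrt{\gamma_n^{-1}h_n^{d+2}}\,(\theta_n-\theta)\\ \sqrt{\gamma_n^{-1}\tilde h_n^{d}}\,(\mu_n-\mu)\end{pmatrix}\xrightarrow{\mathcal D}\mathcal N\left(\begin{pmatrix}-\sqrt c\,(H+2a\xi I_d)^{-1}R^{(\theta)}\\ \sqrt{\tilde c}\,(1-2\tilde a\xi)^{-1}R^{(\mu)}\end{pmatrix},\begin{pmatrix}\Sigma^{(\theta)}&0\\0&\Sigma^{(\mu)}\end{pmatrix}\right),$$
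*where a component of the mean is read as zero if its constant $c$ or $\tilde c$ is zero.*

2. *If both limits are infinite, then*
$$\begin{pmatrix}h_n^{-2}(\theta_n-\theta)\\ \tilde h_n^{-2}(\mu_n-\mu)\end{pmatrix}\xrightarrow{\mathbb P}\begin{pmatrix}-(H+2a\xi I_d)^{-1}R^{(\theta)}\\ (1-2\tilde a\xi)^{-1}R^{(\mu)}\end{pmatrix}.$$

**Remark 2.** Either conclusion implies that $\theta_n\to\theta$ in probability, hence almost surely along a subsequence. So (S) is necessary as well as sufficient.

For the averages, set
$$\Sigma^{(\theta)}_{\rm opt}=\mu(1-a(d+2))H^{-1}GH^{-1},\qquad \Sigma^{(\mu)}_{\rm opt}=\mu(1-\tilde ad)\int K^2.$$
Assumption (H5) of [5] is $n\gamma_n/\log\sum_{k\le n}\gamma_k\to\infty$. A weaker condition is enough.

**Theorem 2.** *Assume* (H1)–(H4) *and $n\gamma_n\to\infty$.*

1. *If $nh_n^{d+6}\to c\in[0,\infty)$ and $n\tilde h_n^{d+4}\to\tilde c\in[0,\infty)$, then*
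$$\begin{pmatrix}\sqrt{nh_n^{d+2}}\,(\bar\theta_n-\theta)\\ \sqrt{n\tilde h_n^{d}}\,(\bar\mu_n-\mu)\end{pmatrix}\xrightarrow{\mathcal D}\mathcal N\left(\begin{pmatrix}-2\sqrt c\,H^{-1}R^{(\theta)}\\ 2\sqrt{\tilde c}\,R^{(\mu)}\end{pmatrix},\begin{pmatrix}\Sigma_{\rm opt}^{(\theta)}&0\\0&\Sigma_{\rm opt}^{(\mu)}\end{pmatrix}\right).$$

2. *If both limits are infinite and* (S) *holds, then*
$$\begin{pmatrix}h_n^{-2}(\bar\theta_n-\theta)\\ \tilde h_n^{-2}(\bar\mu_n-\mu)\end{pmatrix}\xrightarrow{\mathbb P}\begin{pmatrix}-\frac{1-a(d+2)}{1-a(d+4)}H^{-1}R^{(\theta)}\\[1mm] \frac{1-\tilde ad}{1-\tilde a(d+2)}R^{(\mu)}\end{pmatrix}.$$

**Remark 3.** For $c,\tilde c>0$, Part 1 gives asymptotic efficiency in the sense of [5]. The rates are $n^{2/(d+6)}$ and $n^{2/(d+4)}$, and the covariances are minimal by the following computation from [5, Section 4.4]. Put $t=1-a(d+2)$. The covariance attached to a matrix stepsize $A/n$, with $B=AH+\frac t2I_d$ stable, solves $B\Sigma+\Sigma B^T=-\mu AGA^T$. Then $\Sigma-\Sigma^{(\theta)}_{\rm opt}$ solves the same equation with $A+tH^{-1}$ in place of $A$ on the right, so it is nonnegative. For the size, replace $H,G,t$ by $-1,\int K^2,1-\tilde ad$.

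The last result shows that (S) does not follow from the other assumptions. It is not used in the proofs of the theorems.

**Proposition 2.** *Let $d=1$, let $f$ be the standard normal density, and let $K$ be an even $C^1$ function with integral 1 such that $K(x)=-x^{-4}$ for $|x|\ge1$. Take*
$$\theta_0=2,\qquad\gamma_n=n^{-2/3},\qquad h_n=n^{-2/21},\qquad\tilde h_n=n^{-2/15}.$$
*Then* (H1)–(H5) *hold, but with positive probability $\theta_n\to+\infty$ and $\bar\theta_n\to+\infty$.*

**Remark 4.** Here $h_n^7=\tilde h_n^5=\gamma_n$, so the example contradicts the second statement of Theorem 1 and the third statement of Theorem 2 in [5]. The gap lies in the Robbins–Monro theorem as quoted there (Theorem 3), which asks only that the bias satisfy $\sum\gamma_n\|R_n\|^2<\infty$. That statement fails with zero drift, zero noise, $\gamma_n=1/n$ and $R_n=1/\log(n+1)$.

## 3. Some preliminary results on linear recursions

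In Sections 3 and 4, $(\beta_n)$ is a nonrandom positive sequence with $\beta_n\to0$ and $\sum\beta_n=\infty$.

**Lemma 1.** *Let $\kappa_n\to\kappa>0$ and $g_n\to g\in\mathbb R$. If a real sequence satisfies*
$$x_n\le(1-\kappa_n\beta_n)x_{n-1}+\beta_ng_n$$
*for large $n$, then $\limsup x_n\le g/\kappa$. If equality holds for large $n$, then $x_n\to g/\kappa$.*

Now let $(\varepsilon_n)$ be $\mathbb R^m$-valued martingale differences for a filtration $(\mathcal F_n)$, satisfying:

**(A)** The variables $\sqrt{\beta_n}\|\varepsilon_n\|$ are bounded by a nonrandom sequence tending to zero. The matrices $\Gamma_n=\mathbb E(\varepsilon_n\varepsilon_n^T|\mathcal F_{n-1})$ are bounded by a constant and converge a.s. to a nonrandom matrix $\Gamma$.

Let $W$ be any random variable with $0<W\le1$ a.s., and set $|Y|_W=\mathbb E(W|Y|)$. Convergence in this norm implies convergence in probability. For $1\le i\le m$, consider integrable random variables $u_n^i,g_n^i$ such that, for large $n$,

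$$u_n^i=(1-\kappa_n^i\beta_n)u_{n-1}^i+\sqrt{\beta_n}\,s_n^i\varepsilon_n^i+\beta_ng_n^i,\tag{5}$$

where $\kappa_n^i$ and $s_n^i$ are nonrandom and $\kappa_n^i\to\kappa^i>0$.

**Lemma 2.** *Assume* (A).

1. *If the sequences $(s_n^i)$ and $(|g_n^i|_W)$ are bounded, so are the sequences $(|u_n^i|_W)$.*
2. *If $s_n^i\to s^i$ and $|g_n^i-g^i|_W\to0$ for constants $s^i,g^i$, then $(u_n^1,\dots,u_n^m)$ converges in distribution to the possibly degenerate Gaussian vector with means $g^i/\kappa^i$ and covariances $s^is^j\Gamma^{ij}/(\kappa^i+\kappa^j)$.*

## 4. Proof of the preliminary results

### 4.1. Proof of Lemma 1

Let $x>g/\kappa$. For large $n$ we have $g_n\le\kappa_nx$, so
$$x_n-x\le(1-\kappa_n\beta_n)(x_{n-1}-x).$$
The factors eventually lie in $(0,1)$ and their product tends to zero. Hence $\limsup x_n\le x$. In the case of equality, apply this to $(-x_n)$ as well. ∎

### 4.2. Proof of Lemma 2

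We use the following case of the martingale central limit theorem ([9, Corollary 3.1], with the Cramér–Wold device).

*For each $n$, let $(\zeta_{n,k})_{k\le n}$ be vector martingale differences for $(\mathcal F_k)$. Suppose that $\max_k\|\zeta_{n,k}\|$ is bounded by a nonrandom sequence tending to zero, and that $\Sigma_n=\sum_k\mathbb E(\zeta_{n,k}\zeta_{n,k}^T|\mathcal F_{k-1})$ converges in probability to a nonrandom matrix $\Sigma$. Then $\sum_k\zeta_{n,k}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$.*

Choose $N$ such that (5) holds and $0<\kappa_n^i\beta_n<1$ for all $i$ and all $n>N$. Set

$$\zeta_{n,k}^i=\sqrt{\beta_k}\,s_k^i\varepsilon_k^i\prod_{l=k+1}^n(1-\kappa_l^i\beta_l),\qquad M_n=\sum_{k=N+1}^n\zeta_{n,k},\qquad\Delta_n=u_n-M_n.$$

Then $\Delta_n$ satisfies (5) without the noise term. So, for every constant $x$,

$$|\Delta_n^i-x|_W\le(1-\kappa_n^i\beta_n)|\Delta_{n-1}^i-x|_W+\beta_n|g_n^i-\kappa_n^ix|_W.\tag{6}$$

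The sum $\Sigma_n$ of the conditional covariances satisfies

$$\Sigma_n^{ij}=(1-\kappa_n^i\beta_n)(1-\kappa_n^j\beta_n)\Sigma_{n-1}^{ij}+\beta_ns_n^is_n^j\Gamma_n^{ij},\tag{7}$$

where the coefficient of $\Sigma_{n-1}^{ij}$ is $1-(\kappa^i+\kappa^j+o(1))\beta_n$.

For Part 1, apply Lemma 1 to (6) with $x=0$, and to the expectation of (7). Both $|\Delta_n^i|_W$ and $|M_n^i|_W^2\le\mathbb E(M_n^i)^2=\mathbb E\Sigma_n^{ii}$ are bounded.

For Part 2, Lemma 1 applied to (6) with $x=g^i/\kappa^i$ gives $\Delta_n^i\to g^i/\kappa^i$ in probability. Applied pathwise to (7), it gives $\Sigma_n^{ij}\to s^is^j\Gamma^{ij}/(\kappa^i+\kappa^j)$ a.s. The products defining $\zeta_{n,k}$ are at most 1, and tend to zero for each fixed $k$. By (A), $\max_k\|\zeta_{n,k}\|$ therefore has a nonrandom bound tending to zero. The central limit theorem applies to $M_n$, and the result follows. ∎

## 5. Proof of the main results

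Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The letter $C$ denotes nonrandom constants.

By (H2), $f$ decreases strictly along each ray from $\theta$. Thus $0<f\le\mu$, and $\theta$ is the only critical point. The gradient $\nabla f$ is bounded because $f$ and $D^2f$ are. Being Lipschitz and integrable, $f$ vanishes at infinity. By (H1), $K$ and $\nabla K$ are bounded and integrable. In particular, each $\theta_n$ and each $\mu_n$ is a bounded random variable.

Since $\xi<\infty$, we have $\sum\gamma_n=\infty$ and, for $(v_n)\in\mathcal{GS}(-\rho)$ and $\lambda\in\mathbb R$,

$$(1-\lambda\gamma_n)\frac{v_{n-1}}{v_n}=1-(\lambda-\rho\xi+o(1))\gamma_n.\tag{8}$$

### 5.1. Bias and noise

Define vectors of $\mathbb R^{d+1}$ by
$$\Phi_n(y)=\begin{pmatrix}h_n^{-d/2}\nabla K(y/h_n)\\ \tilde h_n^{-d/2}K(y/\tilde h_n)\end{pmatrix},\qquad \varepsilon_n=\begin{pmatrix}\varepsilon_n^{(\theta)}\\ \varepsilon_n^{(\mu)}\end{pmatrix}=\Phi_n(\theta_{n-1}-X_n)-\mathbb E[\Phi_n(\theta_{n-1}-X_n)|\mathcal F_{n-1}].$$

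We have $\mathbb E[h^{-d}K((x-X_1)/h)]=\int K(z)f(x-hz)dz$, and both sides may be differentiated in $x$ under the integral sign. For $\phi\in\{f,\partial_1f,\dots,\partial_df\}$, Taylor's formula and the evenness of $K$ give
$$\int K(z)\phi(x-hz)dz=\phi(x)+h^2\int\!\!\int_0^1(1-t)K(z)\,z^TD^2\phi(x-thz)z\,dt\,dz.$$
The double integral is bounded and continuous in $(x,h)$, and equals $\frac12\sum_ik_i\partial_i^2\phi(\theta)$ at $(\theta,0)$. Therefore

$$\begin{aligned}\theta_n&=\theta_{n-1}+\gamma_n\big[\nabla f(\theta_{n-1})+h_n^2R_n^{(\theta)}+h_n^{-(d+2)/2}\varepsilon_n^{(\theta)}\big],\\ \mu_n&=\mu_{n-1}+\gamma_n\big[f(\theta_{n-1})-\mu_{n-1}+\tilde h_n^2R_n^{(\mu)}+\tilde h_n^{-d/2}\varepsilon_n^{(\mu)}\big],\end{aligned}\tag{9}$$

where $R_n^{(\theta)},R_n^{(\mu)}$ are $\mathcal F_{n-1}$-measurable, bounded by a constant, and converge to $R^{(\theta)},R^{(\mu)}$ on $\{\theta_n\to\theta\}$.

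Since $K$ is even and $\nabla K$ is odd, $\int\Phi_n\Phi_n^T$ equals $J=\operatorname{diag}(G,\int K^2)$ for every $n$. Hence $\Gamma_n=\mathbb E(\varepsilon_n\varepsilon_n^T|\mathcal F_{n-1})$ satisfies
$$\|\Gamma_n-f(\theta_{n-1})J\|\le\|\nabla f\|_\infty\int\|y\|\|\Phi_n(y)\|^2dy+\Big(\mu\int\|\Phi_n\|\Big)^2\le C(h_n+\tilde h_n).$$
Also, $\gamma_n\|\varepsilon_n\|^2\le C\gamma_n(h_n^{-d}+\tilde h_n^{-d})\to0$ by (H3). So, if $\theta_n\to\theta$ a.s., then (A) holds with $\Gamma=\mu J$, both for $\beta_n=\gamma_n$ and for $\beta_n=1/n=O(\gamma_n)$.

### 5.2. Proof of Proposition 1

Set
$$V_n=\mu-f(\theta_n),\qquad\delta_n=\gamma_nh_n^{-(d+2)}+h_n^4.$$
The bounds on $a$ in (H3) give $\sum\gamma_n\delta_n<\infty$. By (1),
$$\mathbb E(\|\theta_n-\theta_{n-1}\|^2|\mathcal F_{n-1})\le\gamma_n^2h_n^{-(d+2)}\mu\int\|\nabla K\|^2\le C\gamma_n\delta_n.$$
Fix $\eta\in(0,1)$. Expand $f$ at $\theta_{n-1}$, and use (9), the boundedness of $D^2f$, and the inequality $Ch_n^2\|\nabla f\|\le\eta\|\nabla f\|^2+C_\eta h_n^4$. This gives

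$$\mathbb E(V_n|\mathcal F_{n-1})\le V_{n-1}-(1-\eta)\gamma_n\|\nabla f(\theta_{n-1})\|^2+C_\eta\gamma_n\delta_n.\tag{10}$$

Thus
$$V_n+(1-\eta)\sum_{k\le n}\gamma_k\|\nabla f(\theta_{k-1})\|^2+C_\eta\sum_{k>n}\gamma_k\delta_k$$
is a nonnegative supermartingale, and it converges a.s. Consequently, almost surely, $f(\theta_n)$ converges and $\liminf\|\nabla f(\theta_n)\|=0$.

Take such a path on which $\|\theta_n\|\not\to\infty$. It has a bounded subsequence, so $\lim f(\theta_n)>0$. As $f$ vanishes at infinity, the whole path is bounded. One of its cluster points is critical, and so equals $\theta$. Hence $f(\theta_n)\to\mu$, which forces $\theta_n\to\theta$.

Next, let $U_n=1+\|\theta_n-\theta\|^2$. By (9) and $(x-\theta)^T\nabla f(x)\le0$,
$$\mathbb EU_n\le(1+C\gamma_nh_n^2+C\gamma_n\delta_n)\,\mathbb EU_{n-1}.$$
If $\sum\gamma_nh_n^2<\infty$, then $(\mathbb EU_n)$ is bounded, and Fatou's lemma gives (S).

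This series converges when $\alpha+2a>1$, which covers $\alpha=1$. If $(nh_n^{d+6})$ is bounded, then $a(d+6)\ge1$, and (H3) gives $2(\alpha+2a)>1+a(d+6)\ge2$. ∎

### 5.3. Proof of Theorem 1

By (S) and Proposition 1, $\theta_n\to\theta$ a.s. Inequality (10) also gives a rate.

**Lemma 3.** *There is a random variable $W$, with $0<W\le1$ a.s., such that $\mathbb E(W\|\theta_n-\theta\|^2)=O(\delta_n)$.*

*Proof.* The index of $(\delta_n)$ is $-2\rho$, where $\rho=\min\{(\alpha-a(d+2))/2,\,2a\}$, and (H3) gives $\rho\xi<L$. Fix $\ell\in(2\rho\xi,2L)$. By Taylor's formula,
$$\liminf_{x\to\theta}\frac{\|\nabla f(x)\|^2}{\mu-f(x)}\ge2L.$$
So there are $\eta\in(0,1)$ and a ball $B$ centred at $\theta$ on which $(1-\eta)\|\nabla f\|^2\ge\ell(\mu-f)$.

We introduce a weight that is halved at each visit outside $B$:
$$W_n=2^{-\#\{0\le k<n\,:\ \theta_k\notin B\}}.$$
It is $\mathcal F_{n-1}$-measurable and decreases to a limit $W_\infty$, which is a.s. positive. As soon as $\ell\gamma_n\le1/2$, (10) gives
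$$\mathbb E(W_nV_n|\mathcal F_{n-1})\le(1-\ell\gamma_n)W_{n-1}V_{n-1}+C\gamma_n\delta_n.$$
Indeed, the contraction comes from the gradient term if $\theta_{n-1}\in B$, and from $W_n=W_{n-1}/2$ otherwise. Take expectations and divide by $\delta_n$. Then (8) and Lemma 1 give $\mathbb E(W_nV_n)=O(\delta_n)$.

Finally, $\|x-\theta\|^2/(\mu-f(x))$ is bounded on bounded subsets of $\mathbb R^d\setminus\{\theta\}$. So there is an a.s. finite random variable $D\ge1$ with $\|\theta_n-\theta\|^2\le DV_n$ for all $n$. Take $W=W_\infty/D$. ∎

We now linearize. Express the $\theta$-components of all vectors in an orthonormal eigenbasis of $H$. Let $z_n$, $R_n$ and $R$ be the $i$-th coordinates of $(\theta_n-\theta,\mu_n-\mu)$, $(R_n^{(\theta)},R_n^{(\mu)})$ and $(R^{(\theta)},R^{(\mu)})$. We attach to this coordinate the following quantities, omitting the index $i$.

| | $\lambda$ | $w_n$ | $b_n$ | $p$ | $q$ |
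|---|---|---|---|---|---|
| $i\le d$ | $i$-th eigenvalue of $-H$ | $h_n^{d+2}$ | $h_n^2$ | $a(d+2)$ | $2a$ |
| $i=d+1$ | $1$ | $\tilde h_n^{d}$ | $\tilde h_n^2$ | $\tilde ad$ | $2\tilde a$ |

Thus $(w_n)\in\mathcal{GS}(-p)$ with $p<1$, and $(b_n)\in\mathcal{GS}(-q)$. For $i=d+1$, the letter $c$ will stand for $\tilde c$. Set
$$r_n=\sqrt{\gamma_n/w_n}+b_n,\qquad\bar r_n=(nw_n)^{-1/2}+b_n=O(r_n).$$

By (9) and Taylor's formula at $\theta$,

$$z_n=(1-\lambda\gamma_n)z_{n-1}+\gamma_n\big[w_n^{-1/2}\varepsilon_n^i+Rb_n+e_n\big],\tag{11}$$

where $|e_n|\le b_n|R_n-R|+C\|\theta_{n-1}-\theta\|^2$. Bounded convergence and Lemma 3 give $|e_n|_W=o(b_n)+O(\delta_n)$.

For $i=d+1$, (H4) gives $\delta_n=o(b_n)$. For $i\le d$, we have $\delta_n=\gamma_n/w_n+b_n^2$, and $\gamma_n/w_n=o((nw_n)^{-1/2})$ because $p<2\alpha-1$. In both cases,

$$|e_n|_W=o(\bar r_n).\tag{12}$$

Let $(v_n)$ be any $\mathcal{GS}$ sequence with $v_n\asymp r_n$. Its index is $-\rho$, where $\rho=\min\{(\alpha-p)/2,\,q\}$, and $\lambda>\rho\xi$ by (H3) and (H4). By (8) and (11), $u_n=z_n/v_n$ satisfies (5) with
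$$\beta_n=\gamma_n,\qquad\kappa=\lambda-\rho\xi,\qquad s_n=\frac{\sqrt{\gamma_n/w_n}}{v_n},\qquad g_n=\frac{Rb_n+e_n}{v_n},$$
and $|e_n|_W/v_n\to0$ by (12).

With $v_n=r_n$, the first part of Lemma 2 gives a bound needed for Theorem 2, valid under (H1)–(H4) and (S) alone:

$$|z_n|_W=O(r_n).\tag{13}$$

For Part 1, take $v_n=\sqrt{\gamma_n/w_n}$. Then $s=1$, $g=\sqrt c\,R$ and $\kappa=\lambda-\xi(1-p)/2$. If $c>0$, then $v_n\asymp b_n$, so that also $\kappa=\lambda-q\xi$. Lemma 2 gives a joint Gaussian limit with the stated mean and with covariances $\Gamma^{ij}/(\kappa^i+\kappa^j)$. Since $\Gamma=\mu J$, this matrix is block diagonal. Its first block is the solution of (4), and its last entry is $\Sigma^{(\mu)}$.

For Part 2, take $v_n=b_n$. Then $s=0$, $g=R$ and $\kappa=\lambda-q\xi$, so $z_n/b_n\to R/(\lambda-q\xi)$ in probability. ∎

### 5.4. Proof of Theorem 2

Condition (S) holds in Part 1 by Proposition 1, and in Part 2 by assumption. So (11)–(13) are available. The $i$-th coordinate of $(\bar\theta_n-\theta,\bar\mu_n-\mu)$ is $\bar z_n=\sum_{k\le n}w_kz_k/\sum_{k\le n}w_k$. Set
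$$\pi_n=w_n(\gamma_n^{-1}-\lambda),\qquad Q_n=\lambda\sum_{k=1}^nw_kz_k+\pi_nz_n.$$
Then $Q_n-Q_{n-1}=w_n\gamma_n^{-1}z_n-\pi_{n-1}z_{n-1}$, and (11) gives

$$Q_n=Q_{n-1}+w_n\big[w_n^{-1/2}\varepsilon_n^i+Rb_n+e_n'\big],\qquad e_n'=e_n+\frac{\pi_n-\pi_{n-1}}{w_n}z_{n-1}.\tag{14}$$

By Remark 1, both $\pi_n-\pi_{n-1}$ and $\pi_n/n$ are $O(w_n/(n\gamma_n))$. Since $n\gamma_n\to\infty$,
$$\frac{r_n}{n\gamma_n}=\frac{(nw_n)^{-1/2}}{\sqrt{n\gamma_n}}+\frac{b_n}{n\gamma_n}=o(\bar r_n).$$
Hence (12) and (13) yield

$$|e_n'|_W=o(\bar r_n),\qquad|\pi_nz_n|_W=o(nw_n\bar r_n).\tag{15}$$

Take $v_n=(nw_n)^{-1/2}$ in Part 1 and $v_n=b_n$ in Part 2, so that $v_n\asymp\bar r_n$. The index $\kappa$ of $(nw_nv_n)$ is $(1-p)/2$ in Part 1 and $1-p-q$ in Part 2. It is positive in both cases, because in Part 2 the condition $nw_nb_n^2\to\infty$ forces $2q\le1-p$.

By (14) and Definition 1, $u_n=Q_n/(nw_nv_n)$ satisfies (5) with this $\kappa$ and with
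$$\beta_n=\frac1n,\qquad s_n=\frac{(nw_n)^{-1/2}}{v_n},\qquad g_n=\frac{Rb_n+e_n'}{v_n}.$$
Likewise, $x_n=\sum_{k\le n}w_k/(nw_n)$ satisfies $x_n=\big(1-\frac{1-p+o(1)}n\big)x_{n-1}+\frac1n$, so $x_n\to1/(1-p)$ by Lemma 1. In view of (15),
$$\frac{\bar z_n}{v_n}=\frac1{\lambda x_n}\Big(u_n-\frac{\pi_nz_n}{nw_nv_n}\Big)=\Big(\frac{1-p}{\lambda}+o(1)\Big)\big(u_n+o_{\mathbb P}(1)\big).$$

It remains to apply Lemma 2. In Part 1, $s=1$ and $g=\sqrt c\,R$. The joint limit is Gaussian with means $2\sqrt c\,R/\lambda$. Its covariances are $(1-p)\Gamma^{ij}/(\lambda^i\lambda^j)$ within each block, and zero between the blocks. In Part 2, $s=0$ and $g=R$, so the limit is the constant $(1-p)R/(\lambda(1-p-q))$. These are the stated limits. ∎

### 5.5. Proof of Proposition 2

Assumptions (H1) and (H2) are immediate. Assumptions (H3)–(H5) follow from $n\gamma_n=n^{1/3}$ and
$$\tfrac1{12}<\tfrac2{21}<\tfrac19,\qquad\tfrac1{12}<\tfrac2{15}<\tfrac4{21}<\tfrac13,\qquad\tfrac27+\tfrac4{15}<\tfrac23.$$

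Set $t_n=(2^6+\sum_{k=1}^nk^{-20/21})^{1/6}$, so that $t_0=2$ and $t_n\ge n^{1/126}$. The events $\{|X_n|\le t_{n-1}/2\}$ are independent and have positive probabilities, and their complements have summable probabilities. Their intersection $E$ therefore has positive probability.

We show by induction that $\theta_n\ge t_n$ on $E$. This holds for $n=0$. If $\theta_{n-1}\ge t_{n-1}$, then
$$h_n\le1\le\theta_{n-1}-X_n\le\tfrac32\theta_{n-1}.$$
Since $K'(x)=4x^{-5}$ for $x\ge1$, (1) gives
$$\theta_n-\theta_{n-1}=\frac{4\gamma_nh_n^3}{(\theta_{n-1}-X_n)^5}\ge\frac{n^{-20/21}}{6\,\theta_{n-1}^5}.$$
By convexity, $\theta_n^6\ge\theta_{n-1}^6+n^{-20/21}\ge t_n^6$.

Thus $\theta_n\to+\infty$ on $E$. Since $\sum h_n^3=\infty$, also $\bar\theta_n\to+\infty$ on $E$. ∎
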